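# A short proof that column-coherent matrix decomposition is inapproximable

Claude

*Autonomous unpublished manuscript*

**Abstract** Column-coherent decomposition approximates a matrix $X$ by a product $WS$, where $W$ is real and $S$ is binary with consecutive ones in each row. Tatti (2023) stated that minimizing the error is **NP**-hard and inapproximable, even if $X$ has a single row. We give a short, self-contained proof of this theorem. The difficulty is that the weights may be negative. The published proof overlooks this case, and the earlier treatment of signed weights passes through a graph and an auxiliary partition problem. We need neither: we give $S$ more columns than rows, and read a solution of Subset-Sum from any nonzero null vector of $S$. The argument also yields the accompanying lower bound under SETH, as well as strong **NP**-hardness.

**Keywords** Matrix decomposition · Consecutive ones property · Subset sum · Inapproximability

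## 1 Introduction

A factorization $X \approx WS$ is easier to interpret when one factor has a prescribed shape. For data with ordered columns, such as time series, Tatti (2023) proposed letting each row of $S$ be the indicator of an interval. His main complexity result says that the best such factorization cannot be approximated within any factor in polynomial time, unless $\mathbf{P} = \mathbf{NP}$.

In this paper we give a simpler proof of that result, at full strength.

The published proof assumes that an interval must begin wherever $X$ increases. However, $X$ also increases where an interval of negative weight ends, so the proof is incomplete (see Sect. 5). The simplest complete argument for signed weights that we know of is due to Karloff et al. (2011), who studied a nearly identical problem. They first characterize the smallest number of intervals by a graph argument, and then prove that the characterizing problem is hard.

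We show that no such characterization is needed. Our proof rests on the fact that $k$ homogeneous linear equations in $k+1$ unknowns have a nonzero solution. Table 1 compares the two arguments.

**Table 1** Steps of the two hardness proofs

| Step | Karloff et al. (2011) | This paper |
|---|---|---|
| Intermediate problem | Zero-weight partition | None |
| Encoding of intervals | Directed graph with a balance equation at each vertex | Differences of two step vectors |
| Building a decomposition | A star in each part, balance verified by cases | Regrouping one sum |
| Recovering the subsets | Components, summed balance equations, edge count | One null vector |

Section 2 states the problem, and Sect. 3 contains the proof and its corollaries. Section 4, which is not needed for the main result, extends the proof to small integers. We discuss earlier work in Sect. 5 and close with remarks in Sect. 6.

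## 2 Preliminaries and problem definition

Write $[m] = \{1, \ldots, m\}$. Following Tatti (2023), we call a binary matrix a *C1P matrix* if the ones in each row are contiguous and the first row contains only ones.

**Problem 2.1** (Dcmp) The input is a real $n \times m$ matrix $X$ and an integer $k$. Minimize $\|X - WS\|_F$ over all real $n \times k$ matrices $W$ and all $k \times m$ C1P matrices $S$.

We denote the minimum by $\mathrm{OPT}(X,k)$. It is attained, since each of the finitely many choices of $S$ leaves a least squares problem.

We will reduce from the following **NP**-complete problem (Garey and Johnson 1979).

**Problem 2.2** (Subset-Sum) The input consists of positive integers $y_1, \ldots, y_k$ and $T$. Decide whether $\sum_{i \in I} y_i = T$ for some $I \subseteq [k]$.

For $i \in [m+1]$, let $h_i$ be the row vector of length $m$ that has $i-1$ zeros followed by ones. The vectors $h_1, \ldots, h_m$ form a basis, and $h_{m+1} = 0$. Every row of a C1P matrix equals $h_s - h_t$ for some $s \le t$.

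## 3 Hardness of Dcmp

Let us prove the main result.

**Proposition 3.1** *Deciding whether* $\mathrm{OPT}(X,k) = 0$ *is* **NP***-hard, even if* $n = 1$ *and* $m = k+1$*. In particular, Dcmp is* **NP***-hard for* $n = 1$.

*Proof* Take an instance of Subset-Sum. We may assume that $y_1 > T$, since prepending the number $T+1$ does not change the answer. Set $m = k+1$, $y_m = -T$, and

$$X = \sum_{i=1}^{m} y_i h_i . \tag{1}$$

Suppose that $I$ is a solution. Then

$$X = \sum_{i \in I} y_i (h_i - h_m) + \sum_{i \in [k] \setminus I} y_i h_i .$$

This is a decomposition with $k$ rows, and its first row is $h_1$ because $1 \notin I$.

Conversely, suppose that $X = WS$. Since $k < m$, there is a vector $z \ne 0$ with $Sz = 0$. Let $J = \{i \in [m] \mid h_i z \neq 0\}$. As $h_1, \ldots, h_m$ form a basis, $J$ is nonempty, and there is a vector $v$ with $h_i v = 1$ for $i \in J$ and $h_i v = 0$ otherwise.

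Every row $h_s - h_t$ of $S$ satisfies $h_s z = h_t z$, so $J$ contains both or neither of $s$ and $t$. Hence $Sv = 0$, and

$$\sum_{i \in J} y_i = Xv = WSv = 0 . \tag{2}$$

All the numbers except $y_m = -T$ are positive. Therefore $m \in J$, and $J \setminus \{m\}$ is a solution. □

The two corollaries of Tatti (2023) now follow as in his paper. The first rules out every multiplicative guarantee.

**Corollary 3.1** *Let* $\alpha$ *be any positive function. If a polynomial-time algorithm always returns a decomposition whose cost* $\mathrm{ALG}(X,k)$ *satisfies* $\alpha(X,k)\,\mathrm{ALG}(X,k) \le \mathrm{OPT}(X,k)$*, then* $\mathbf{P} = \mathbf{NP}$*. It suffices that the algorithm works for* $n = 1$.

*Proof* The returned cost is zero exactly when the optimum is zero, so the algorithm decides the problem in Proposition 3.1. □

The second uses the following theorem of Abboud et al. (2022). Under the Strong Exponential Time Hypothesis (SETH), for every $\epsilon > 0$ there is $\gamma > 0$ such that Subset-Sum with $\ell$ numbers and target $T$ cannot be solved in $\mathcal{O}(T^{1-\epsilon} 2^{\gamma \ell})$ time.

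**Corollary 3.2** *Under SETH, for every* $\epsilon > 0$ *there is* $\delta > 0$ *such that Dcmp cannot be solved in* $\mathcal{O}(\Delta^{1-\epsilon} 2^{\delta k})$ *time, where* $\Delta = \max_{i,j} |X_{ij}|$*. This holds for integer matrices with* $n = 1$ *and* $m = k+1$.

*Proof* It is enough to consider $\epsilon < 1$. Set $\delta = \gamma/2$. Given $\ell$ numbers, discard those exceeding $T$, prepend $T+1$, and form $X$ by Eq. 1. Then $k \le \ell + 1$ and $\Delta \le (\ell+2)T$. An algorithm with the stated running time would solve Subset-Sum in time

$$\mathcal{O}\big(\ell\, T^{1-\epsilon} 2^{\delta \ell} + \mathrm{poly}(\ell, \log T)\big) \subseteq \mathcal{O}\big(T^{1-\epsilon} 2^{\gamma \ell}\big),$$

a contradiction. □

## 4 Hardness for small integers

The reduction of Karloff et al. (2011) gives hardness in the strong sense. Our argument does so too, if we append several copies of $-T$ instead of one.

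**Proposition 4.1** *Deciding whether* $\mathrm{OPT}(X,k) = 0$ *is strongly* **NP***-hard for* $n = 1$.

*Proof* In 3-Partition we are given $3q$ integers strictly between $T/4$ and $T/2$ with total $qT$, and must decide whether they contain $q$ disjoint groups of sum $T$. This problem is strongly **NP**-complete (Garey and Johnson 1979). Name the integers $y_2, \ldots, y_k$. Set $y_1 = T+1$, $m = k+q$, and $y_{k+1} = \cdots = y_m = -T$, and define $X$ by Eq. 1. Its entries are at most $(q+1)T+1$ in absolute value.

If the groups exist, we obtain $X$ by taking $h_1$ with weight $y_1$, and $h_i - h_{k+c}$ with weight $y_i$ for each $i$ in the $c$th group.

Conversely, let $X = WS$. The vectors $(h_1 z, \ldots, h_m z)$ with $Sz = 0$ form a space of dimension at least $q$, so some $q$ of their coordinates can be prescribed freely. Choose $z$ so that these coordinates equal $1, \ldots, q$. The sets $J_c = \{i \in [m] \mid h_i z = c\}$, for $c \in [q]$, are then disjoint and nonempty.

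For every row $h_s - h_t$ of $S$, each $J_c$ contains both or neither of $s$ and $t$. Thus Eq. 2 holds for each $J_c$, by the same argument as before. Every $J_c$ therefore contains at least one of the $q$ indices above $k$, and by disjointness exactly one. Removing these indices leaves $q$ disjoint groups of sum $T$, none of which can use $y_1$. □

## 5 Related work

Tatti (2023) introduced Dcmp and stated the results of Sect. 3 as his Proposition 3.1 and Corollaries 3.1–3.2. We keep his idea of encoding Subset-Sum by prefix sums. His instance consists of the $k$ prefix sums followed by $T$, and his argument has two gaps. Both are visible for $y = (1,2)$ and $k = 2$.

First, the solvable instance $T = 2$ gives $X = (1,3,2)$. This has no exact decomposition, since a constant row and one further binary row produce at most two distinct values. Our assumption $y_1 > T$ takes care of the constant row.

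Second, $T = 3$ gives
$$X = (1,3,3) = 3\,(1,1,1) - 2\,(1,0,0).$$
Here $X$ increases at the second column, although no row starts there, and the weights are not the input numbers. Hence the solution cannot be read from the last column of $S$, as that proof does. The null vector replaces this step.

Exact sums of intervals were studied earlier in radiation therapy, where the weights are nonnegative and hardness was proved by Baatar et al. (2005) and Bansal et al. (2006). Bredereck et al. (2015) studied the parameterized complexity of the integer problem, with and without negative weights.

The closest work is that of Karloff et al. (2011, Sect. 6.1), who adapted the approach of Bansal et al. to real weights, without a mandatory constant row. They view the intervals as arcs between column boundaries. They show that the fewest intervals needed is $m+1-M$, where $M$ is the largest number of zero-sum parts into which the consecutive differences of the zero-padded sequence can be split. They then reduce 3-Partition to computing $M$, and Sect. 4 borrows their choice of numbers. The same graph problem arises in settling debts with few transfers (Verhoeff 2004).

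Our set $J$ is a union of components of their graph, so both proofs detect the same obstruction. Our contribution is to reach it without the graph, its balance equations, or the formula for the optimum.

The underlying linear algebra is classical. Passing to the basis $h_1, \ldots, h_m$ is the standard conversion of a consecutive-ones matrix into a network matrix (Veinott and Wagner 1962). For the relation between vectors $e_s - e_t$ and hyperplanes with binary normal vectors, see Gutekunst et al. (2019).

## 6 Concluding remarks

We proved that column-coherent decomposition is inapproximable by regrouping a sum in one direction and taking a null vector in the other.

The first direction produces positive integer weights and a constant first row, while the second assumes neither. Consequently, the same proof applies if $W$ must be nonnegative or integral, or if the constant row is not required. Since only exact decompositions are involved, it also applies to any error measure that vanishes precisely when $X = WS$.
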